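# Half the Entropy: The Optimal Regret of Myopic Assistance

Claude

*Autonomous unpublished manuscript*

## Abstract

An assistant that does not know its user's goal will sometimes offer the wrong help. For helper action MDPs (HAMDPs), Fern, Natarajan, Judah, and Tadepalli (2014) bounded the expected number of such errors by the entropy $\mathcal H$ of the goal distribution, and left open a factor of two between this bound and their lower bound. We close the gap by showing that a myopic policy achieves $\mathcal H/2$. We then prove a stronger guarantee that needs no model of the dynamics or of the agent's choice among acceptable actions. Given any distribution $w$ on goals, a randomized policy has expected regret at most $\frac12\log_2(1/w(g))$ for every goal $g$. Variants of this policy attain the optimal bound on each exponential moment of the regret. The bound $\mathcal H/2$ is exact for dyadic goal distributions and is tight to within $0.3$ for every distribution. Improving its constant is NP-hard even on instances where zero regret is possible. Finally, we extend the analysis to assistants that offer several actions at once.

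## 1. Introduction

An interactive assistant must act while it is still learning what its user wants. Fern et al. (2014) captured this problem in the HAMDP model. At each step the assistant offers an action. The agent takes it if it suits the agent's hidden goal, and otherwise takes some other suitable action. The regret is the number of rejected offers.

Their main result (Theorem 3) bounds the expected regret of a "coarsened posterior" heuristic by the entropy $\mathcal H(I_G)$ of the goal distribution. This is at most $\log|G|$, where $G$ is the set of goals and logarithms are to base two. Their lower bound (Theorem 4) is $\frac12\log|G|$, and they pose the gap as an open problem. The constant $\frac12$ is known to be right when each goal has just one suitable action per state (Brânzei & Peres, 2019). When suitable actions form arbitrary overlapping sets, the best bound we know of, including in recent work on learning with multiple correct answers, is still $\log|G|$ (Joshi et al., 2025; Pour, Mansouri, & Ben-David, 2026).

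Our first contribution is to settle the open problem. Acting greedily on the exact posterior gives expected regret at most $\mathcal H(I_G)/2$ in every HAMDP.

Our second and main contribution is to achieve this constant for each goal separately, without the model needed to compute a posterior. The same construction gives the optimal exponential moments and tail exponents, which are those of a sequence of fair coin flips.

Our third contribution is a set of matching lower bounds. We determine the worst-case expected regret for every goal distribution up to an additive $0.3$, and show that the coarsened heuristic can really lose the factor of two. We also show that it is NP-hard to distinguish optimal regret zero from optimal regret at least $(\frac12-\epsilon)\mathcal H(I_G)$.

Our last contribution is an efficient policy for offering $k$ actions per step. For $k=3$, as in the folder predictor of Fern et al., we locate the optimal constant between $0.2107$ and $0.2108$.

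Section 2 sets up the model. Section 3 proves the upper and lower bounds, and Section 4 treats multiple offers. We close with related work and open questions.

## 2. Helper Action MDPs

A HAMDP has finite sets of world states, actions $A$, and goals $G$. For each state $s$ and goal $g$ there is a nonempty set $\Pi(s,g)\subseteq A$ of *acceptable* actions. An episode begins by drawing a hidden goal $g$ from $I_G$, and lasts at most $m$ steps. A step in state $s$ proceeds as follows.

- The assistant offers an action $a$.
- If $a\in\Pi(s,g)$, the agent executes $a$. Otherwise it *rejects* the offer and executes an action $b$ drawn from a distribution $P(s,g)$ on $\Pi(s,g)$.
- The next state is drawn from a distribution that depends on $s$, $g$, and the executed action.

The assistant observes the states and the executed actions. An assistant that knew $g$ would never be rejected, so the regret $R$ of an episode is its number of rejections. We write $E_g$ and $\Pr_g$ for expectation and probability when the goal is $g$.

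We call a policy *model-free* if it uses the sets $\Pi(s,\cdot)$ at the visited states but uses neither $P$ nor the transition probabilities. Our guarantees for such policies hold even if states and agent actions are chosen by an adversary who knows the goal and everything that has happened so far, including the current offer.

Our policies maintain a set $C$ of candidate goals, initially $G$. In the current state $s$, let
$$G_a=\{g\in C: a\in\Pi(s,g)\}.$$
The *surviving set* of a step is $S=G_a$ if $a$ is accepted, and $S=G_b\setminus G_a$ if $a$ is rejected in favor of $b$. It contains the true goal and becomes the next candidate set.

For a distribution $p$ on $C$, define
$$\alpha=\max_a p(G_a)>0,\qquad \mu=\min(\alpha,1-\alpha).$$
An action is *greedy for* $p$ if it attains the maximum. We write $h$ for the binary entropy function and set $0\log0=0$.

## 3. Theoretical Analysis

We begin with an assistant that knows the whole model, and then remove that assumption. The last two subsections show that the resulting bounds cannot be improved.

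### 3.1 The Exact Posterior Heuristic

The proof of Fern et al. measures progress only at rejections. Acceptances also eliminate goals, and the following lemma accounts for both. Its first assertion is the observation behind their halving argument.

**Lemma 1.** *If a greedy action for $p$ is rejected, then $p(S)\le\mu$. Moreover, for every $\theta>0$ and $\lambda=2^{1+\theta}-1$,*
$$\alpha^{1+\theta}+\lambda(1-\alpha)\mu^\theta\le1, \tag{1}$$
*and*
$$\alpha\log\frac1\alpha+(1-\alpha)\log\frac1\mu\ \ge\ 2(1-\alpha). \tag{2}$$

*Proof.* The set $G_b\setminus G_a$ has mass at most $p(G_b)\le\alpha$. It is disjoint from $G_a$, so its mass is also at most $1-\alpha$.

For $\alpha\in[\frac12,1]$, the left side of (1) is $\alpha^{1+\theta}+\lambda(1-\alpha)^{1+\theta}$. This is convex in $\alpha$ and equals $1$ at both endpoints.

For $\alpha\le\frac12$, the left side is $\alpha^\theta(\lambda-(\lambda-1)\alpha)$. Its logarithmic derivative satisfies
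$$\frac\theta\alpha-\frac{\lambda-1}{\lambda-(\lambda-1)\alpha}\ \ge\ 2\theta-2\,\frac{\lambda-1}{\lambda+1}=2(\theta-1+2^{-\theta})\ \ge\ 0.$$
It is therefore at most its value at $\frac12$, which is $1$. This proves (1).

Inequality (2) is trivial when $\alpha=1$. Otherwise, (1) is an equality at $\theta=0$, so the derivative of its left side in $\theta$ is nonpositive there. That derivative is $\alpha\ln\alpha+(1-\alpha)(2\ln2+\ln\mu)$, which gives (2). □

The *exact posterior heuristic* offers an action that is greedy for the Bayesian posterior over goals, given all observed states and actions. It runs in polynomial time.

**Theorem 1.** *In every HAMDP, the exact posterior heuristic has expected regret at most $\mathcal H(I_G)/2$.*

*Proof.* We show that each step reduces the expected posterior entropy by at least twice the probability of a rejection.

Condition on the history before a step. Let $p$ be the current posterior and $p'$ the posterior after the executed action and next state are observed. Since $E[p']=p$, we have $\mathcal H(p)-E[\mathcal H(p')]=E[\mathrm{KL}(p'\|p)]$. Since $p'$ is supported on $S$,
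$$\mathrm{KL}(p'\|p)=\mathrm{KL}\big(p'\,\|\,p(\cdot\mid S)\big)+\log\frac1{p(S)}\ \ge\ \log\frac1{p(S)}.$$
The offer is accepted with probability $\alpha$, in which case $p(S)=\alpha$. Otherwise $p(S)\le\mu$. By (2), the expected decrease in entropy is at least $2(1-\alpha)$. Summing over the episode gives $2E[R]\le\mathcal H(I_G)$. □

### 3.2 Unknown Agents and Dynamics

Theorem 1 needs the true likelihoods, and it bounds only an average over goals. We now remove both limitations and also control the tail of the regret. Fix a positive distribution $w$ on $G$, which need not equal $I_G$, and let $L(g)=\log(1/w(g))$.

**Theorem 2.** *For each $\theta\ge0$ there is a randomized model-free policy with the following guarantee for every HAMDP, every horizon, and every goal $g$.*

*(a) If $\theta=0$, then $E_g[R]\le L(g)/2$.*

*(b) If $\theta>0$ and $\lambda=2^{1+\theta}-1$, then*
$$E_g[\lambda^R]\ \le\ 2^{\theta L(g)}=\Big(\frac{1+\lambda}2\Big)^{L(g)}.$$

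When $L(g)$ is an integer, these bounds are the mean and the generating function of the number of heads in $L(g)$ fair coin flips.

The difficulty is that overlapping acceptable sets make the feedback depend on the offer. Under a random offer, one goal may be rejected often and still gain little weight from conditioning. Our policy therefore moves weight toward such goals before it acts. The transfer is chosen so that every action it might offer is greedy for the new weights.

Fix $\theta\ge0$. For $\tau\ge1$ and $r\in[0,1]$, define
$$\begin{aligned}
\Lambda&=4, & \varphi_\tau(r)&=\tau^r &&\text{if }\theta=0,\\
\Lambda&=\lambda^{1/\theta}, & \varphi_\tau(r)&=(1-r+r\tau^\theta)^{1/\theta} &&\text{if }\theta>0.
\end{aligned}$$
In both cases $\Lambda>1$, $1\le\varphi_\tau\le\tau$, and $1/\varphi_\tau$ is convex in $r$. For $\tau>1$, the function $\varphi_\tau$ is strictly increasing.

For a distribution $x$ on actions, let $r_g(x)=\sum_{a:\,g\notin G_a}x_a$. This is the probability that goal $g$ rejects an offer drawn from $x$.

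**Lemma 2.** *Let $v$ be a positive distribution on $C$. There are a number $\tau\in[1,\Lambda]$, a positive distribution $p$ on $C$, and a distribution $x$ on the greedy actions for $p$, such that*
$$\mu\le\frac{\tau\alpha}\Lambda\qquad\text{and}\qquad\frac{p_g}\alpha\ge\varphi_\tau(r_g(x))\,v_g\quad\text{for all }g\in C. \tag{3}$$
*Here $\alpha$ and $\mu$ are computed from $p$.*

*Proof.* We construct $x$ and $p$ for every $\tau$ and then choose $\tau$ as a fixed point. Given $\tau\in[1,\Lambda]$, let $x$ minimize the convex function
$$J_\tau(x)=\sum_{g\in C}v_g\int_0^{r_g(x)}\varphi_\tau(r)\,dr$$
over distributions on $A$. Write $r_g=r_g(x)$ and set
$$Z=\sum_g v_g\varphi_\tau(r_g),\qquad p_g=\frac{v_g\varphi_\tau(r_g)}Z.$$
Then $\partial J_\tau/\partial x_a=Z(1-p(G_a))$. A minimizer over the simplex is supported on coordinates with the smallest partial derivative. Thus $x$ is supported on greedy actions for $p$, and consequently
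$$\sum_g p_gr_g=1-\alpha. \tag{4}$$

Next we check that $p$ is a continuous function of $\tau$. For $\tau>1$, the objective is strictly convex in the vector $(r_g)$, which ranges over a fixed polytope. It is also jointly continuous in that vector and $\tau$. The minimizing vector is therefore unique and continuous in $\tau$. At $\tau=1$ we have $p=v$ for every minimizer, and $1\le\varphi_\tau\le\tau$ shows that $p\to v$ as $\tau\downarrow1$.

Since $\mu\le\alpha$, the map $\tau\mapsto\max(1,\Lambda\mu/\alpha)$ takes $[1,\Lambda]$ continuously into itself. Choose $\tau$ to be a fixed point. The first inequality in (3) is then immediate, and the second is equivalent to $Z\alpha\le1$.

If $\tau=1$, then $Z=1$ and we are done. Otherwise $\tau=\Lambda\mu/\alpha$. Jensen's inequality and (4) give
$$\frac1Z=\sum_g\frac{p_g}{\varphi_\tau(r_g)}\ \ge\ \frac1{\varphi_\tau(1-\alpha)}.$$
Hence
$$Z\alpha\le\alpha\,\varphi_\tau(1-\alpha)=
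\begin{cases}
\alpha^\alpha(4\mu)^{1-\alpha}&\text{if }\theta=0,\\
\big(\alpha^{1+\theta}+\lambda(1-\alpha)\mu^\theta\big)^{1/\theta}&\text{if }\theta>0.
\end{cases}$$
These expressions are at most $1$ by (2) and (1), respectively. □

**Tilted Weight Heuristic.** Start with $v=w$. At each step, obtain $(\tau,p,x)$ from Lemma 2 and offer an action drawn from $x$. After observing the surviving set $S$, replace $v$ by $v'=p(\cdot\mid S)$. The policy is myopic, since it never examines future states.

*Proof of Theorem 2.* Fix the true goal $g$, and condition on the past and the current state. Let $X$ be the indicator of a rejection at this step, and let $r=r_g(x)$ be its probability.

After an acceptance, $p(S)=\alpha$. After a rejection, $p(S)\le\mu\le\tau\alpha/\Lambda$, whichever action the agent executes. By (3), in either case
$$\frac{v'_g}{v_g}\ \ge\ \varphi_\tau(r)\Big(\frac\Lambda\tau\Big)^X. \tag{5}$$

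For $\theta=0$, this gives
$$E\Big[2X+\log\frac{v_g}{v'_g}\Big]\le2r-r\log\tau-r(2-\log\tau)=0.$$
Thus $2R+\log(1/v_g)$ is a supermartingale, where $R$ denotes the rejections so far. It starts at $L(g)$ and is always at least $2R$. This proves (a).

For $\theta>0$, inequality (5) and $\Lambda^\theta=\lambda$ give
$$E\Big[\lambda^X\Big(\frac{v_g}{v'_g}\Big)^\theta\Big]\le\frac{1-r+r\tau^\theta}{\varphi_\tau(r)^\theta}=1.$$
Thus $\lambda^Rv_g^{-\theta}$ is a supermartingale. It starts at $2^{\theta L(g)}$ and is always at least $\lambda^R$. This proves (b). □

The first two parts of the next corollary halve the expected regret bounds in Theorems 3, 5, and 6 of Fern et al.

**Corollary 1.** *The tilted weight heuristic satisfies the following.*

*(a) With $\theta=0$, its expected regret is at most $\frac12\big(\mathcal H(I_G)+\mathrm{KL}(I_G\|w)\big)$.*

*(b) With $\theta=0$ and uniform $w$, its expected regret is at most $\frac12\log|G|$ for every goal.*

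*(c) Let $\frac12<\rho<1$, and choose $\theta$ so that $\lambda=\rho/(1-\rho)$. Then for every goal,*
$$\Pr\nolimits_g[R\ge\rho L(g)]\le2^{-(1-h(\rho))L(g)}.$$

*Proof.* Part (a) averages Theorem 2(a) over $I_G$, and (b) is a special case of Theorem 2(a). For (c), Markov's inequality bounds the probability by $\big(\lambda^{-\rho}(1+\lambda)/2\big)^{L(g)}$. For the chosen $\lambda$, the base equals $2^{h(\rho)-1}$. □

### 3.3 Lower Bounds for Every Goal Distribution

The lower bound of Fern et al. uses a uniform distribution on the leaves of a balanced tree. We extend their construction to all distributions.

A *tree HAMDP* has two actions, left and right. Its states are the nodes of a full binary tree whose leaves are the goals. The episode runs from the root to the agent's goal, and the only acceptable action is the one leading toward that goal. The path therefore does not depend on the offers. A distribution is *dyadic* if all its probabilities are integer powers of $\frac12$.

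**Theorem 3.** *(a) For every $I_G$ there is a tree HAMDP in which every policy has expected regret at least*
$$\tfrac12\mathcal H(I_G)-\tfrac12\log\tfrac32\ >\ \tfrac12\mathcal H(I_G)-0.3.$$

*(b) For every dyadic $w$ there is a tree HAMDP in which every policy satisfies*
$$\sum_g w(g)E_g[R]=\tfrac12\mathcal H(w)\qquad\text{and}\qquad\sum_g w(g)\,2^{-\theta L(g)}E_g[\lambda^R]=1$$
*for all $\theta>0$ and $\lambda=2^{1+\theta}-1$.*

*Proof.* For (a), discard goals of probability zero. The claim is trivial for one goal, so suppose $n\ge2$ remain. Build a Huffman tree by repeatedly merging the two smallest masses, and let $x_i\le y_i$ be the masses in merge $i$. Every mass present after that merge is at least $y_i$, so $y_i\le x_{i+1}$.

The node created by merge $i$ is reached with probability $x_i+y_i$. Any offer there is rejected with conditional probability at least $x_i/(x_i+y_i)$. Hence $E[R]\ge\sum_ix_i$.

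By the chain rule, $\mathcal H(I_G)=\sum_i(x_i+y_i)\,h\big(x_i/(x_i+y_i)\big)$. Put $x=x_{n-1}$, and use $h\le1$ at every node other than the root. Then
$$\mathcal H(I_G)-2\sum_ix_i\ \le\ h(x)-2x+\sum_{i<n-1}(y_i-x_i)\ \le\ h(x)-x,$$
where the last step telescopes using $y_i\le x_{i+1}$. The maximum of $h(x)-x$ is $\log\frac32$, attained at $x=\frac13$.

For (b), Kraft's equality provides a full binary tree with each goal $g$ at depth $L(g)$. When $g\sim w$, each direction taken is a fair coin flip given the past. Each offer is thus rejected with conditional probability exactly $\frac12$. If $R_t$ counts rejections in the first $t$ steps, both $R_t-t/2$ and $\lambda^{R_t}2^{-\theta t}$ are martingales. Stopping them at the leaf, where $t=L(g)$, gives the two identities. □

For dyadic $w$, part (b) shows that no bound in Theorem 2 can be improved for one goal without failing for another. For $2^d$ equally likely goals, its proof shows that $R$ is $\mathrm{Binomial}(d,\frac12)$ under every policy. The exponent in Corollary 1(c) is therefore optimal as well.

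Part (a) gives a near-characterization of the achievable goal-by-goal guarantees.

**Corollary 2.** *Let $(b_g)_{g\in G}$ be real numbers and let $K=\sum_g4^{-b_g}$. If $K\le1$, one model-free policy achieves $E_g[R]\le b_g$ for all $g$ in every HAMDP on $G$. If $K>\frac32$, there is a tree HAMDP in which no policy does so.*

*Proof.* Take $w(g)=4^{-b_g}/K$, so that $L(g)/2=b_g+\frac12\log K$. Apply Theorem 2(a) for the first claim, and Theorem 3(a) with $I_G=w$ for the second. □

One might hope to obtain Theorem 1 from a better analysis of the coarsened posterior heuristic. That heuristic is greedy for the prior restricted to the goals of nonzero likelihood. The next result shows that a different policy is necessary.

**Theorem 4.** *For every $d\ge1$ and $\epsilon\in(0,1)$ there is a HAMDP with $2^{d+1}-1$ equally likely goals in which the coarsened posterior heuristic has expected regret at least $(1-\epsilon)d>(1-\epsilon)(\mathcal H(I_G)-1)$.*

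*Proof.* For each goal $j$, build a tree $T_j$ with a path of $d$ internal nodes ending in leaf $j$. The other child of the $i$th path node is the root of a balanced subtree with $2^{d+1-i}$ leaves. Assign the remaining goals to these leaves.

In the initial state both actions are acceptable. When the goal is $g$, the next state is the root of $T_g$ with probability $1-\epsilon$, and otherwise the root of a uniformly random tree. Every goal has nonzero likelihood after this transition.

At the $i$th path node, $2^{d+1-i}$ consistent goals lie in the side subtree and one fewer lie along the path. The heuristic therefore offers the side subtree. In $T_g$, goal $g$ rejects all $d$ of these offers. □

### 3.4 Complexity of Improving the Constant

The instances in Theorem 3 are hard for every assistant. This leaves open whether an efficient planner could beat the constant $\frac12$ on instances that admit a much better policy. We show that it cannot, under a standard assumption. HAMDPs are given here by explicit tables, with the horizon in unary.

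We use the PCP theorem (Arora, Lund, Motwani, Sudan, & Szegedy, 1998) in the following form. For some constant $\xi>0$, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment satisfies at most a $1-\xi$ fraction of the clauses.

**Theorem 5.** *For every fixed $\epsilon\in(0,\frac12)$, it is NP-hard to distinguish HAMDPs that have a policy of zero regret from those in which every policy has expected regret at least $(\frac12-\epsilon)\log|G|$. This holds with two actions, deterministic dynamics, and a uniform goal distribution.*

*Proof.* We repeat the encoding of clauses as goals used by Fern et al., and send the agent into a hard tree whenever a clause is left unsatisfied.

Take a formula with $M\ge2$ clauses. Choose a constant $\ell$ with $(1-\xi)^\ell\le\epsilon$, and let $d=\lceil(\ell\log M)/\epsilon\rceil$. A goal is a tuple $(D_1,\dots,D_\ell,y)$ of $\ell$ clauses and a string $y\in\{0,1\}^d$. Thus $|G|$ is polynomial in $M$, and $\log|G|\le(1+\epsilon)d$.

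The episode has up to $\ell$ stages, each with one step per variable. Both actions, $0$ and $1$, are acceptable at these steps, so the offers assign values to the variables. The state records the stage $i$, the next variable, and a bit indicating whether $D_i$ has been satisfied during this stage.

A stage is passed if it ends with the bit set. If all stages are passed, the episode ends. After the first failed stage there are $d$ final steps, and only $y_t$ is acceptable at the $t$th of them. This HAMDP has polynomial size.

If the formula is satisfiable, offering a satisfying assignment in every stage gives zero regret.

Suppose instead that every assignment satisfies at most a $1-\xi$ fraction of the clauses. Fix the random bits of a policy and its history before stage $i$. The clause $D_i$ is still uniform. Consider the assignment the policy would offer if the bit remained unset. The stage is passed exactly when this assignment satisfies $D_i$, which has probability at most $1-\xi$.

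Some stage therefore fails with probability at least $1-\epsilon$. The string $y$ is independent of the history up to that point, so each final offer is rejected with probability $\frac12$. The expected regret is at least
$$(1-\epsilon)\frac d2\ \ge\ \frac{1-\epsilon}{2(1+\epsilon)}\log|G|\ \ge\ \Big(\frac12-\epsilon\Big)\log|G|.\qquad\square$$

The expected regret of a polynomial-time policy can be estimated by simulation. Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no such policy always comes within $c\,\mathcal H(I_G)$ of the optimal policy for a constant $c<\frac12$. Theorem 1 achieves $c=\frac12$, so this is the exact threshold for efficient additive approximation.

## 4. Offering Several Helper Actions

Practical interfaces often display a short list of suggestions. Suppose the assistant offers $a_1,\dots,a_k$, with repetitions allowed. If any is acceptable, the agent executes an acceptable $a_i$ of its choice, and $S=G_{a_i}$. Otherwise one unit of regret is incurred, the agent executes an acceptable $b$, and $S=G_b\setminus\bigcup_iG_{a_i}$. Define
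$$c_k=\max_{x\ge k+1}\frac{1-k/x}{\log x},$$
where $x$ ranges over the reals. For $k=1$ the ratio is decreasing, because $\ln x\le x-1$. Hence $c_1=\frac12$, and $c_k\le\frac12$ for all $k$.

A new difficulty is that a goal accepting several offers may reveal little through its choice. We handle this by leaving the weights of such goals unchanged.

**Lemma 3.** *Let $p$ be a positive distribution on $C$. Let $a_1,\dots,a_k$ maximize $p(\bigcup_iG_{a_i})$, and let $r$ be the uncovered mass. There are multipliers $y_g\in[1,1/\min_{g'}p_{g'}]$ such that $\sum_{g\in S}p_gy_g\le1$ for every possible surviving set $S$, and*
$$\sum_gp_g\log y_g\ \ge\ r/c_k.$$

*Proof.* If $r=0$, take $y_g=1$. Otherwise partition $C$ into the uncovered goals $Y$, the sets $U_i$ of goals covered only by position $i$ of the list, and the goals $O$ covered at least twice. Put
$$u_i=p(U_i),\qquad q=1-p(O),\qquad \nu=\max_bp(G_b\cap Y).$$
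Then $0<\nu\le r$. Replacing $a_i$ by another action cannot increase the covered mass, so $\nu\le u_i$ for every $i$.

Set $y_g=1$ on $O$, $y_g=q/u_i$ on $U_i$, and $y_g=q/\nu$ on $Y$. These multipliers lie in the stated range. The reweighted mass of $G_{a_i}\subseteq O\cup U_i$ is at most $p(O)+q=1$. That of $G_b\cap Y$ is at most $q$.

For the last claim, divide $u_i$, $r$, and $\nu$ by $q$. It then suffices to show that
$$F=\sum_iu_i\log\frac1{u_i}+r\log\frac1\nu-\frac r{c_k}\ \ge\ 0$$
whenever $u_1,\dots,u_k,r$ are at least $\nu$ and sum to one. For fixed $\nu\le1/(k+1)$, the function $F$ is concave on this simplex, so we need only check its vertices.

If all $u_i=\nu$, then $F=\log(1/\nu)-(1-k\nu)/c_k$, which is nonnegative by the definition of $c_k$. At each other vertex,
$$F=(1-k\nu)\log\frac1{1-k\nu}+k\nu\log\frac1\nu-\frac\nu{c_k}.$$
This is concave in $\nu$, tends to zero as $\nu\to0$, and agrees with the previous expression at $\nu=1/(k+1)$. It is therefore nonnegative too. □

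**Theorem 6.** *For every fixed $k$, positive distribution $w$, and $\epsilon\in(0,1)$, there is a model-free policy offering $k$ actions per step such that*
$$E_g[R]\le c_kL(g)+\epsilon\quad\text{for every goal }g.$$
*Each step uses a number of arithmetic operations, including exponentials and logarithms, that is polynomial in $|G|$, $|A|$, $m$, $1/\epsilon$, and $\max_gL(g)$.*

Appendix A contains the proof. For $k=1$, this gives a polynomial-time version of Theorem 2(a) at an additive cost of $\epsilon$.

For a lower bound, take an integer $j>k$ and a balanced $j$-ary tree with equally likely leaves as goals. Every list is rejected with probability at least $1-k/j$ at each step, so
$$E[R]\ \ge\ \frac{1-k/j}{\log j}\,\mathcal H(I_G).$$
The upper and lower constants thus maximize the same function, over the reals and the integers respectively. For $k=3$, the choice $j=10$ gives more than $0.2107$, while $c_3<0.2108$.

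## 5. Discussion and Related Work

The entropy bound of Fern et al. (2014) adapts the halving argument of online learning (Littlestone, 1988). For prediction with a single correct answer, randomization has long been known to save a factor of two (Vovk, 1990; Cesa-Bianchi et al., 1997). Brânzei and Peres (2019) found the exact minimax loss for multiclass prediction with $n$ experts, one of them perfect. It equals $\frac12\log n$ when $n$ is a power of two. Filmus, Hanneke, Mehalel, and Moran (2023) characterized the optimal expected mistake bound of every binary hypothesis class. In these settings the answers partition the experts, and the feedback does not depend on the prediction. Both properties fail in HAMDPs.

Closer to our setting is learning with multiple correct answers. Joshi et al. (2025) obtain $\log n$ mistakes for a class of size $n$, and also study lists of answers. Their learner is not told whether its own answer was correct, so our bounds do not transfer to their feedback model. Pour et al. (2026) characterize the optimal deterministic mistake bounds under three kinds of feedback and record the upper bound $\log n$ for each. Their mistake-known and set-valued feedback both determine a surviving set. Theorem 2 therefore gives the optimal randomized constant, $\frac12\log n$, in both models.

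Several of our techniques have earlier sources. Inequality (2) is a set-valued relative of the bound of Hellman and Raviv (1970) on Bayes error. Charging errors to information gain, as in Theorem 1, follows Haussler, Kearns, and Schapire (1994), who treated binary concepts, and Russo and Van Roy (2016). Turning such Bayesian arguments into worst-case algorithms is the theme of Lattimore and György (2021) and of Xu and Zeevi (2023). The latter also update from an optimized artificial belief. What Lemma 2 adds is an explicit tilt for overlapping acceptable sets that loses nothing in the constant and handles every exponential moment. The telescoping sum in Theorem 3 follows Gallager's (1978) analysis of Huffman codes, and Appendix A uses the game-solving method of Freund and Schapire (1999).

## 6. Summary and Future Work

We showed that the optimal regret rate in HAMDPs is half a rejection per bit of uncertainty about the goal. A myopic policy attains this rate for each goal, with no model beyond the acceptable actions. No policy improves the rate in the worst case. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient policy improves it even when perfect assistance is possible.

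Some questions remain. The policy in Theorem 2 depends on $\theta$, and we do not know how closely one policy can approach all of the moment bounds together. For non-dyadic distributions, the exact worst-case regret is determined only within the additive gap of Theorem 3. For $k\ge2$, the small gap between the real and integer maxima in Section 4 is also unresolved.

## Appendix A. Proof of Theorem 6

Lemma 3 controls an average over goals. We use multiplicative weights to find a mixture of its solutions that controls every goal.

Assume $n=|G|\ge2$ and let $\epsilon'=\epsilon/m$. Choose $0<\delta\le\min_gw(g)\le\frac12$ so that
$$B=2\log(n/\delta)+1/c_k$$
satisfies $8\delta B\le\epsilon'$. This is possible with $\log(1/\delta)=O(\max_gL(g)+\log(nm/\epsilon))$. The policy maintains weights $v_g\ge\delta/n$ on $C$ with sum at most one, starting from $v=w$.

Consider one step. For a distribution $p$ on $C$ with all entries at least $\delta/n$, compute the list and multipliers of Lemma 3 by examining all $|A|^k$ lists. Let $X_g$ indicate that $g$ accepts no action on this list, and define
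$$\Delta_g(p)=\frac{X_g}{c_k}+\log\frac{v_g}{p_gy_g}.$$
Then $|\Delta_g(p)|\le B$. By Lemma 3 and Jensen's inequality,
$$\sum_gp_g\Delta_g(p)\le\sum_gp_g\log\frac{v_g}{p_g}\le\log\sum_gv_g\le0. \tag{6}$$

Let $\eta=\epsilon'/B^2$ and $N=\lceil4B^2\ln n/(\epsilon')^2\rceil$. For $i=1,\dots,N$, define distributions on $C$ by
$$\sigma^i_g\propto\exp\Big(\eta\sum_{j<i}\Delta_g(p^j)\Big),\qquad p^i_g=(1-\delta)\sigma^i_g+\frac\delta{|C|}.$$
By (6), $\sum_g\sigma_g^i\Delta_g(p^i)\le\delta B/(1-\delta)\le2\delta B$. Hoeffding's lemma then gives
$$\ln\sum_g\sigma^i_ge^{\eta\Delta_g(p^i)}\le2\eta\delta B+\frac{\eta^2B^2}2.$$
Summed over $i$, the left sides telescope to $\ln\big(|C|^{-1}\sum_g\exp(\eta\sum_i\Delta_g(p^i))\big)$. It follows that for every $g\in C$,
$$\frac1N\sum_{i=1}^N\Delta_g(p^i)\le2\delta B+\frac{\eta B^2}2+\frac{\ln n}{\eta N}\le\epsilon'. \tag{7}$$

The policy draws $i$ uniformly, offers the list for $p^i$, and gives each surviving goal the weight $p^i_gy_g$, using the multipliers for $p^i$. By Lemma 3, these weights are at least $\delta/n$ and sum to at most one.

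For the true goal $g$, the quantity $R/c_k+\log(1/v_g)$ changes by exactly $\Delta_g(p^i)$, whatever the agent executes. It starts at $L(g)$ and is always at least $R/c_k$. By (7), its expected increase per step is at most $\epsilon'$. Therefore
$$E_g[R]\le c_k\big(L(g)+m\epsilon'\big)\le c_kL(g)+\epsilon.$$
Each step makes $N$ calls to the construction in Lemma 3, which gives the stated running time. □
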